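# Optimal Shapley Value Approximation in Bounded k-Additive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value depends on exponentially many coalition values, and a popular remedy is to exploit that at most $k$ players interact. Fitting such a $k$-additive game on $n$ players takes of order $n^k$ evaluations. Its exact Shapley values take of order $n^h$, where $h=\lceil k/2\rceil$. We determine the cost of approximation. Fix $k$ and consider $k$-additive games with values in $[-1,1]$ and $n\ge 2k$ players. For all sufficiently small $\varepsilon$, we prove that

$$\Theta\big(\min\{\varepsilon^{-2h/(h+1)},\ n^h\}\big)$$

evaluations are necessary and sufficient for a randomized adaptive algorithm to estimate all Shapley values, each with root mean squared error at most $\varepsilon$. The budget is thus bounded independently of $n$ and is polynomially smaller than the Monte Carlo cost $\varepsilon^{-2}$. The same law holds for Shapley interactions of order $s\le k$, with $h=\lfloor (k+s)/2\rfloor$. For the summed squared error we determine the budget up to a factor $O(\log^2 n)$. Our method uses a $k$-additive surrogate that is never fitted.

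## 1 Introduction

The Shapley value (Shapley 1953) is a standard tool for dividing a model's prediction or performance among its features. Each coalition value may require a model call or a retraining. The cost of an explanation is therefore measured by the number of evaluated coalitions, called the budget.

Pelegrina, Kolpaczki, and Hüllermeier (2025) propose to save budget through $k$-additivity. Their method *SVA*$k_{\text{ADD}}$ fits a game without interactions among more than $k$ players and returns the Shapley values of that game. The fit is unique only after about $\sum_{j\le k}\binom nj$ evaluations, which they identify as a practical limit on $k$.

This raises the question of how much $k$-additivity is worth. If a game really is $k$-additive, how many evaluations do its Shapley values cost? For exact values, Uribarri and Matakos (2026) recently showed that the answer is of order $n^{\lceil k/2\rceil}$. They point out that their lower bound does not constrain approximation.

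We answer the question for approximation, with accuracy measured relative to a bound on the game's values. After scaling, this setting contains all $k$-additive capacities. It also contains the marginal explanation games of bounded sums of trees of depth $k$.

**Contribution.** For fixed $k$ and $k$-additive games with values in $[-1,1]$, we obtain the following.

- We propose *FreezeSHAP*, which estimates every Shapley value with mean squared error $O(T^{-1-1/\lceil k/2\rceil})$ from $T$ evaluations in total, for any number of players. For $k\le2$ a simpler sketch takes its place.
- We prove a matching lower bound for all randomized adaptive algorithms. It holds until $T$ is within a constant factor of the cost of exact computation.
- We extend both bounds to Shapley interactions of every order $s\le k$.
- We determine the budget for the summed squared error up to a factor $O(\log^2 n)$. For Shapley values its exponent does not depend on $k$.

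## 2 Related Work

Mean estimators that reuse each evaluation for all players (Wang and Jia 2023; Kolpaczki et al. 2024) converge at the Monte Carlo rate. For arbitrary bounded games, $O(n/\varepsilon^2)$ evaluations give Euclidean error $\varepsilon$ with constant probability (Li, Yu, and Low 2026).

Regression methods fit a surrogate instead. They include *KernelSHAP* (Lundberg and Lee 2017), *SVA*$k_{\text{ADD}}$, *PolySHAP* (Fumagalli, Witter, and Musco 2026), and *OddSHAP* (Fumagalli et al. 2026). Witter, Liu, and Musco (2025) correct a fitted surrogate by sampling its residual, and we use the same correction.

For $k$-additive games, Hu and Wang (2023) compute exact Shapley values from very small and very large coalitions. Uribarri and Matakos (2026) express such rules through Hermite interpolation and extend them to interactions. They also prove optimality among zero-error algorithms, by a dimension count in the spirit of Rao (1947). Their rule is our Lemma A.1, and our lower bound is a quantitative counterpart of their count.

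Bounded $k$-additive games are bounded polynomials of degree $k$ on the cube. These are close to functions of few variables (Dinur et al. 2007), and their $L_1$ influences have a bounded sum (Bačkurs and Bavarian 2014; Filmus et al. 2016). Lemma A.2 collects known facts of this kind. Eskenazis and Ivanisvili (2022) learn such polynomials to squared error $\delta$ from $O(\delta^{-k-1}\log n)$ uniform samples. Combining this with a residual correction suggests the exponent $2(k+1)/(k+2)$, which is $8/5$ for $k=3$. We show that the optimal exponent in that case is $4/3$.

We also borrow the freezing of unimportant variables from Sobol' (1993), tree search from Goldreich and Levin (1989), and the median sketch from Cormode and Muthukrishnan (2005).

## 3 The Shapley Value and $k$-Additivity

### 3.1 Cooperative Games and Interaction Indices

A game on $N=\{1,\dots,n\}$ is a function $\nu:\{0,1\}^N\to\mathbb R$, where a coalition is identified with its indicator vector. The marginal contribution $\Delta_i\nu(x)$ is the value at $x_i=1$ minus the value at $x_i=0$. We set $\Delta_S=\prod_{i\in S}\Delta_i$.

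Let $\mu_p$ be the distribution with independent Bernoulli($p$) coordinates, and let $\mathbb E_p$ denote its expectation. The *profile* and the *Shapley interaction* of $S\subseteq N$ are

$$b_S(p)=\mathbb E_p\,\Delta_S\nu,\qquad I(S)=\int_0^1 b_S(p)\,dp \tag{1}$$

(Owen 1972; Grabisch, Marichal, and Roubens 2000). The Shapley value of player $i$ is $\phi_i=I(\{i\})$. For $0<p<1$, averaging over the coordinates in $S$ gives

$$b_S(p)=\mathbb E_p[\nu\,\xi_S],\qquad \xi_S(x)=\prod_{i\in S}\frac{x_i-p}{p(1-p)}. \tag{2}$$

### 3.2 Bounded $k$-Additive Games

A game is *$k$-additive* if $I(S)=0$ whenever $|S|>k$. Equivalently, it is a polynomial of degree at most $k$ in $x$ (Grabisch 1997). We write $\mathcal G_k^n$ for the $k$-additive games on $n$ players with values in $[-1,1]$.

The profiles of such a game have degree at most $k$ in $p$. Take the nodes $p_j=\frac14+\frac{j}{2k}$ for $j=0,\dots,k$. Lagrange interpolation gives weights $\omega_j$, depending only on $k$, with

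$$I(S)=\sum_{j=0}^k\omega_j\,b_S(p_j). \tag{3}$$

Throughout, $c$, $C$, and the constants in asymptotic notation are positive and depend only on $k$.

## 4 Optimal Approximation Under $k$-Additivity

### 4.1 The Approximation Problem

An algorithm with budget $T$ evaluates at most $T$ coalitions on every run. It knows $k$, may use randomness, and may choose each coalition after seeing earlier values. It returns an estimate $\hat I(S)$ for every set $S$ of a given size $s$. The case $s=1$ asks for all Shapley values.

**Definition 4.1.** The budgets $T_{\max}(\varepsilon)$ and $T_{\rm sum}(\varepsilon)$ are the smallest budgets with which an algorithm guarantees, for every $\nu\in\mathcal G_k^n$,

$$\max_{|S|=s}\mathbb E\big(\hat I(S)-I(S)\big)^2\le\varepsilon^2\qquad\text{and}\qquad\sum_{|S|=s}\mathbb E\big(\hat I(S)-I(S)\big)^2\le\varepsilon^2,$$

respectively.

From now on,

$$h=\Big\lfloor\frac{k+s}{2}\Big\rfloor .$$

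We have $s\le h\le k$, and $h=\lceil k/2\rceil$ for Shapley values.

### 4.2 The Optimal Budget

**Theorem 4.2.** *For every $k\ge1$ there is $\varepsilon_0>0$ such that, for all $1\le s\le k$, $n\ge2k$, and $0<\varepsilon\le\varepsilon_0$,*

$$T_{\max}(\varepsilon)=\Theta\big(\min\{\varepsilon^{-2h/(h+1)},\ n^h\}\big).$$

*The same holds for $s=0$ if $k\ge4$.*

In particular, the error $n^{-(h+1)/2}$ already costs as much as exact computation, up to a constant factor.

**Theorem 4.3.** *For every $k\ge1$ there is $\varepsilon_0>0$ such that the following holds for all $1\le s\le k$, $n\ge2k$, and $0<\varepsilon\le\varepsilon_0$. With $T^*=\min\{\varepsilon^{-2s},\ n^{s-1}\varepsilon^{-2},\ n^h\}$,*

$$c\,T^*\ \le\ T_{\rm sum}(\varepsilon)\ \le\ C\big(T^*+\min\{n,\varepsilon^{-2}\}\log^2n\big).$$

Since $\min\{n,\varepsilon^{-2}\}\le T^*$, the two sides differ by a factor $O(\log^2n)$. Appendix A proves the upper bounds of both theorems, and Appendix B proves the lower bounds.

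### 4.3 Attaining the Budget via a Frozen Surrogate

In a bounded $k$-additive game, all but $O(m)$ players together account for a variance of only $O(1/m)$. We search for a set $J$ containing the influential players and freeze the others at random values. The result is a $k$-additive surrogate $g$ with three properties.

1. Each value of $g$ costs one evaluation of $\nu$, so $g$ need not be learned.
2. Its profiles follow exactly from the $O(m^h)$ coalitions in the *border* of $J$. These are the subsets of $J$ that contain at most $h$ of its players or miss at most $h$ of them.
3. The residual $\nu-g$ has mean square $O(1/m)$.

Sampling the residual $m^h$ times leaves a mean squared error of $O(m^{-h-1})$. To make the cost of the search independent of $n$, we first merge the players into polynomially many groups in $m$. Algorithm 1 gives the procedure, and Lemma A.3 describes Search.

> **Algorithm 1: *FreezeSHAP*** (for $h\ge2$)
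>
> **Input:** $(N,\nu)$, $k$, $s$, and an integer $m\ge2$.
>
> 1. Set $M=m^{2h+2}$ and $t=m^h$. If $n>M$, draw a uniformly random map $\rho:N\to\{1,\dots,M\}$ and continue with the $M$-player game $z\mapsto\nu(z\circ\rho)$ in place of $(N,\nu)$. Otherwise let $\rho$ be the identity.
> 2. For each $p\in\{p_0,\dots,p_k\}$:
>    - Compute $J=\text{Search}(\nu,p,m)$.
>    - Draw $y\sim\mu_p$ and define $g(x)=\nu(x_J,y_{N\setminus J})$.
>    - Evaluate $g$ on the border of $J$ and compute its profiles $b^g_S(p)$ for $|S|=s$. They vanish unless $S\subseteq J$.
>    - Draw $x^1,\dots,x^t\sim\mu_p$ independently and set $\hat b_S(p)=b_S^g(p)+\frac1t\sum_{r=1}^t\big(\nu(x^r)-g(x^r)\big)\xi_S(x^r)$.
>
> **Output:** For each set $S$ of $s$ original players, $\hat I(S)=\sum_j\omega_j\hat b_{\rho(S)}(p_j)$ if $\rho$ is injective on $S$, and $\hat I(S)=0$ otherwise.

## 5 Consequences

### 5.1 Impact of the Additivity Degree

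The table lists the orders of the budgets for all Shapley values. The last two columns apply until they reach the cost of exact computation.

| $k$ | Unique full fit | Exact values | Error $\varepsilon$ per player | Summed squared error $\varepsilon^2$ (up to $\log^2n$) |
|---|---|---|---|---|
| 2 | $n^2$ | $n$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| 3 | $n^3$ | $n^2$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-2}$ |
| 4 | $n^4$ | $n^2$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-2}$ |
| 5 | $n^5$ | $n^3$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |

Pelegrina et al. measure the squared error averaged over the players. By Theorem 4.3, its optimal worst-case value on $\mathcal G_k^n$ lies between $c/(nT)$ and $C\log^2n/(nT)$ for all $1\le T\le cn^{\lceil k/2\rceil}$. It vanishes for $T\ge Cn^{\lceil k/2\rceil}$. In this measure, $k$ determines where the error curve drops to zero, but not its exponent before that point.

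### 5.2 Comparison with Fitted Surrogates

The frozen surrogate has squared error $O(1/m)$ and costs $O(m^h)$ evaluations. Learning a surrogate of the same quality under $\mu_{1/2}$ costs $\Omega(\min\{m,n\}^k)$ evaluations for large $m$.

Indeed, for $|S|=k$ the profile is constant, so $I(S)=\mathbb E_{1/2}[\nu\xi_S]$. The functions $2^{-k}\xi_S$ are orthonormal under $\mu_{1/2}$. A learned surrogate with expected squared error $1/m$ therefore gives all interactions of order $k$ with summed squared error at most $4^k/m$. Theorem 4.3 with $s=k$ yields the claim.

### 5.3 Further Guarantees

**Corollary 5.1.** *Let $n\ge2k$, let $h=\lceil k/2\rceil$, and let $\varepsilon$ be sufficiently small in terms of $k$.*

1. *On $\mathcal G_k^n$, $O(\varepsilon^{-2h/(h+1)}\log(n/\delta))$ evaluations give $\max_i|\hat\phi_i-\phi_i|\le\varepsilon$ with probability at least $1-\delta$.*
2. *For $k\ge5$, root mean squared error $\varepsilon$ for one prescribed player on $\mathcal G_k^n$ costs $\Theta(\min\{\varepsilon^{-2(h-1)/h},n^{h-1}\})$ evaluations.*
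3. *The budget $O(\varepsilon^{-2h/(h+1)})$ gives root mean squared error at most $\varepsilon$ for each player on every game within uniform distance $\varepsilon^3$ of $\mathcal G_k^n$.*
4. *For $T\ge C$, one algorithm with budget $T$ has mean squared error $O(T^{-1-1/h})$ for each player on $\mathcal G_k^n$, and $O(\log T/T)$ on every game with values in $[-1,1]$.*

Appendix C contains the proof. Part 3 shows that the rate does not rely on evaluations of infinite precision. Part 4 limits the loss when $k$-additivity is assumed wrongly.

## 6 Conclusion

For fixed $k$, we determined up to constant factors the budget needed to approximate each Shapley value and interaction of a bounded $k$-additive game. For Shapley values, the optimal rate is faster than Monte Carlo, does not depend on the number of players, and is governed by half the additivity degree. A restriction of the game to its influential players is an optimal surrogate for this purpose when $k\ge3$.

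**Limitations and future work.** The constants in our upper bounds grow at least exponentially in $k$, and we report no experiments. The fast rate is proved only for games that are $k$-additive or uniformly very close to such a game. A logarithmic gap remains in Theorem 4.3. We do not know whether the rate of Theorem 4.2 can be attained for $k\ge3$ with coalitions chosen in advance, or whether monotone games admit a smaller exponent.

## A Theoretical Analysis: Upper Bounds

For $\nu\in\mathcal G_k^n$ and $p\in[\frac14,\frac34]$ we use the following notation.

- $x^U$ is obtained from $x\sim\mu_p$ by redrawing the coordinates in $U\subseteq N$ independently.
- $\sigma(U)^2=\mathbb E(\nu(x)-\nu(x^U))^2$, and $\sigma_i=\sigma(\{i\})$.
- $L=4k^26^k$.

We rely on two classical inequalities.

- *Markov's inequality.* A univariate polynomial of degree at most $k$ with $|q|\le1$ on $[0,1]$ satisfies $|q'(0)|\le2k^2$.
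- *Hypercontractivity* (O'Donnell 2014, Chapter 10). A polynomial $Z$ of degree at most $k$ in independent Bernoulli($p$) variables satisfies $\mathbb EZ^4\le(9/\min\{p,1-p\})^k(\mathbb EZ^2)^2$. For our $p$ the factor is at most $36^k$.

**Lemma A.1** (Uribarri and Matakos 2026). *The values of a $k$-additive game on the $O(n^h)$ coalitions in the border of $N$ determine the profiles of all sets of size $s$.*

**Proof:** Write $\nu(x)=\sum_{|B|\le k}d_B\prod_{i\in B}x_i$. Each $d_B$ is a signed sum of the values on subsets of $B$, and

$$b_S(p)=\sum_{B\supseteq S}d_B\,p^{|B|-s}.$$

Hence coalitions of size at most $h$ determine the derivatives of $b_S$ at $0$ of orders $0,\dots,h-s$. The game $x\mapsto\nu(\mathbf 1-x)$ has profile $(-1)^sb_S(1-p)$, so their complements determine the same derivatives at $1$. These are $2(h-s+1)\ge k-s+1$ Hermite conditions on a polynomial of degree at most $k-s$. ∎

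**Lemma A.2.** *Let $\nu\in\mathcal G_k^n$ and $p\in[\frac14,\frac34]$.*

1. *$\sigma$ is monotone under inclusion, and $\sigma(U)^2\le\sum_{i\in U}\sigma_i^2$.*
2. *$\sum_{S\ni i,\,|S|=s}\mathbb E_p(\Delta_S\nu)^2\le C\sigma_i^2$ for every $i$.*
3. *$\sum_i\sigma_i\le L$.*
4. *For $\delta\le\frac12$, $O(\log(1/\delta))$ evaluations give an estimate $\hat\sigma(U)\in[\sigma(U)/\sqrt2,\sqrt2\,\sigma(U)]$ with probability at least $1-\delta$.*

**Proof:** Let $c_R$ be the coefficients of $\nu$ in the orthonormal basis $\prod_{i\in R}(x_i-p)/\sqrt{p(1-p)}$. They vanish for $|R|>k$, and

$$\sigma(U)^2=2\sum_{R\cap U\ne\emptyset}c_R^2,\qquad \mathbb E_p(\Delta_S\nu)^2=(p(1-p))^{-|S|}\sum_{R\supseteq S}c_R^2 .$$

The first identity gives part 1. Part 2 follows because each relevant $R$ has at most $2^k$ subsets.

For part 3, fix $x$ and let $U$ be the set of coordinates whose flip increases $\nu(x)$. Let $q(\tau)$ be the expected value of $\nu$ after flipping each coordinate in $U$ independently with probability $\tau$. Then $q$ has degree at most $k$, is bounded by $1$ on $[0,1]$, and satisfies $q'(0)=\sum_{i\in U}|\Delta_i\nu(x)|$. Markov's inequality, applied also to the remaining coordinates, gives $\sum_i|\Delta_i\nu(x)|\le4k^2$.

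For $Z=\Delta_i\nu$, Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. Hypercontractivity then yields $(\mathbb EZ^2)^{1/2}\le6^k\,\mathbb E|Z|$. Since $\sigma_i^2=2p(1-p)\mathbb EZ^2\le\mathbb EZ^2$, summing over $i$ proves part 3.

For part 4, put $Z=\nu(x)-\nu(x^U)$. Hypercontractivity gives $\operatorname{Var}(Z^2)\le36^k\sigma(U)^4$. By Chebyshev's inequality, the mean of $16\cdot36^k$ copies of $Z^2$ is within $\sigma(U)^2/2$ of $\sigma(U)^2$ with probability at least $3/4$. Take the square root of the median of $O(\log(1/\delta))$ such means. ∎

**Lemma A.3** (Search). *Let $n,m\ge2$. With $O(\min\{n,m\}\log^2(nm))$ evaluations one can compute a set $J\subseteq N$ and numbers $\hat\sigma_i$, $i\in J$, that always satisfy*

$$\hat\sigma_i\ge\frac1m,\qquad\sum_{i\in J}\hat\sigma_i\le2L,\qquad|J|\le2Lm.$$

*For $\nu\in\mathcal G_k^n$, with probability at least $1-1/m$ they also satisfy*

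$$\sigma_i\le2\hat\sigma_i\quad(i\in J),\qquad\sum_{i\notin J}\sigma_i^2\le\frac{2L}m. \tag{4}$$

**Proof:** Start with the single set $N$ and perform $\lceil\log_2n\rceil$ rounds of the following steps.

1. Split every current set with at least two elements into nearly equal halves.
2. Estimate $\sigma(U)$ for all current sets by Lemma A.2(4), with fresh samples and $\delta=1/(mn^2)$.
3. Keep the sets with $\hat\sigma(U)\ge1/m$. If their estimates sum to more than $2L$, abort and return $J=\emptyset$.

After the last round, the kept sets are singletons and form $J$. Without an abort, a round keeps at most $\min\{n,2Lm\}$ sets. This gives the budget and the deterministic properties.

At most $n^2$ estimates are made, so with probability at least $1-1/m$ all of them are accurate. Assume this event. The sets in a round are disjoint and $\sigma(U)\le\sum_{i\in U}\sigma_i$, so Lemma A.2(3) rules out an abort. Every $i\notin J$ lies in a discarded set $U$, whence $\sigma_i\le\sigma(U)\le2/m$. Therefore $\sum_{i\notin J}\sigma_i^2\le\frac2m\sum_i\sigma_i\le2L/m$. ∎

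**Lemma A.4** (Merging). *Let $\nu\in\mathcal G_k^n$ and $|S|=s$, and let $\rho:N\to\{1,\dots,M\}$ be uniformly random. Let $\tilde I(S)$ be the interaction of $\rho(S)$ in the game $z\mapsto\nu(z\circ\rho)$ if $\rho$ is injective on $S$, and $0$ otherwise. Then*

$$\mathbb E\big(\tilde I(S)-I(S)\big)^2\le CM^{-1/2}.$$

**Proof:** Injectivity fails with probability at most $s^2/M$, and the error is then at most $2^s$. We may thus condition on an injective restriction of $\rho$ to $S$.

Fix $p\in[0,1]$ and $y\in\{0,1\}^S$. Let $f=\nu(y,\cdot)$, a function of the coordinates outside $S$, and let $\bar f=\mathbb E_pf$. Let $z\in\{0,1\}^M$ satisfy $z_{\rho(i)}=y_i$ for $i\in S$ and have independent Bernoulli($p$) coordinates elsewhere. Put $Y=\mathbb E_zf(z\circ\rho)$.

The merged and original profiles at $p$ differ by a signed sum of the $2^s$ terms $Y-\bar f$, one for each $y$. By (1) and Jensen's inequality, it suffices to prove $\mathbb E_\rho(Y-\bar f)^2\le CM^{-1/2}$.

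For a distribution $q$ on $\{0,1\}^2$, define

$$\Phi(q)=\mathbb E\big[(f(x)-\bar f)(f(x')-\bar f)\big],$$

where the pairs $(x_i,x_i')$ are independent with law $q$. A product of two monomials of $f$ involves at most $2k$ indices, so $\Phi$ is a polynomial of degree at most $2k$ in $q$. It is bounded by $4$ on the three-dimensional simplex. All norms on this finite-dimensional space of polynomials are equivalent, so $\Phi$ is $C$-Lipschitz there. It vanishes at the product law $q_0$ of two Bernoulli($p$) variables.

Let $z'$ be an independent copy of $z$, and let $\hat q$ be the empirical law of the $M$ pairs $(z_j,z_j')$. Given $z$ and $z'$, the pairs $(z_{\rho(i)},z'_{\rho(i)})$ for $i\notin S$ are independent with law $\hat q$. Hence

$$\mathbb E_\rho(Y-\bar f)^2=\mathbb E_{z,z'}\Phi(\hat q)\le C\,\mathbb E\|\hat q-q_0\|\le C\big(M^{-1/2}+s/M\big).\qquad∎$$

**Proof of the upper bound in Theorem 4.2:** Lemma A.1 gives the bound $O(n^h)$. For the other bound we achieve mean squared error $O(m^{-h-1})$ with $O(m^h)$ evaluations. Choosing $m=\lceil C\varepsilon^{-2/(h+1)}\rceil$ then completes the proof.

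*Case $h\ge2$.* Run Algorithm 1. Merging preserves $k$-additivity and boundedness. By Lemma A.4 it contributes mean squared error $O(m^{-h-1})$. Condition on $\rho$, so that the game has at most $m^{2h+2}$ players.

At each node $p$, Search costs $O(m\log^2m)=O(m^h)$ evaluations. The border of $J$ costs $O(m^h)$ and gives $b_S^g(p)$ exactly by Lemma A.1. The residual samples cost $2m^h$.

Given $J$ and $y$, the estimate $\hat b_S(p)$ is unbiased by (2). Since $|\xi_S|\le4^s$, its variance is at most $16^s\,\mathbb E_p(\nu-g)^2/t$. The average of $\mathbb E_p(\nu-g)^2$ over $y$ equals $\sigma(N\setminus J)^2$. This is always at most $4$, and it is at most $2L/m$ under (4). Thus

$$\mathbb E\big(\hat b_S(p)-b_S(p)\big)^2\le\frac{16^s(2L+4)}{m^{h+1}}.$$

Equation (3) transfers the bound to the interactions.

*Case $h=1$.* Here $s=1$ and $k\le2$. For every coalition $B$,

$$\sum_{i\in B}\phi_i=\tfrac12\big(\nu(B)-\nu(\emptyset)+\nu(N)-\nu(N\setminus B)\big), \tag{5}$$

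as one checks on monomials of degree at most two. Applying (5) to the players with positive and with negative values gives $\sum_i|\phi_i|\le4$.

Assign the players independently and uniformly to $m$ groups. Estimate $\phi_i$ by the sum (5) over its group. The expected absolute error is at most $4/m$. The median of five independent repetitions therefore has error above $\tau$ with probability at most $10(4/(m\tau))^3$. Integrating this tail gives mean squared error at most $21(4/m)^2$, at a cost of $10m+2$ evaluations. ∎

**Proof of the upper bound in Theorem 4.3:** Let $m=\lceil C\varepsilon^{-2}\rceil$. If $m>n^h$, then $T^*=\Omega(n^h)$ and Lemma A.1 suffices. Otherwise $\log(nm)=O(\log n)$.

At each node $p$, run Search. For $S\subseteq J$, estimate $b_S(p)$ by the mean of

$$t_S=\Big\lceil m\min_{i\in S}\hat\sigma_i\Big\rceil$$

fresh samples of $\Delta_S\nu$, each costing $2^s$ evaluations. For all other sets use the estimate $0$. Since $m\hat\sigma_i\ge1$,

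$$\sum_{S\subseteq J}t_S\le2m|J|^{s-1}\sum_{i\in J}\hat\sigma_i=O\big(m\min\{n,m\}^{s-1}\big).$$

Suppose that (4) holds. Charge each $S\subseteq J$ to a member with smallest $\hat\sigma_i$, and each other set to a member outside $J$. By Lemma A.2(2), the expected summed squared error is at most

$$C\sum_{i\in J}\frac{\sigma_i^2}{m\hat\sigma_i}+C\sum_{i\notin J}\sigma_i^2=O(1/m).$$

If (4) fails, which has probability at most $1/m$, it is at most $\sum_S\mathbb E_p(\Delta_S\nu)^2\le CL^2$. By (3), the interactions thus have expected summed squared error $O(1/m)$.

The total cost is $O(m\min\{n,m\}^{s-1}+\min\{n,m\}\log^2n)$. Taking the cheaper of this method and Lemma A.1 proves the claim. ∎

## B Theoretical Analysis: Lower Bounds

We construct a random game from a Gaussian matrix with $D$ rows. One evaluation reveals at most one linear combination of the rows, while the interactions depend equally on all $D$ directions.

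**Lemma B.1.** *Let $0\le s\le k$ and $h\ge1$. Let $m_1,\dots,m_h$ be positive integers with sum $\ell\le n/2$, and put $D=\prod_{j\le h}m_j$ and $D_0=\prod_{j\le s}m_j$. There is a family $\mathcal S$ of $2^sD_0$ sets of size $s$ such that every algorithm with budget $T\le D/2$ satisfies*

$$\sup_{\nu\in\mathcal G_k^n}\ \sum_{S\in\mathcal S}\mathbb E\big(\hat I(S)-I(S)\big)^2\ge\frac{c\,D_0}{\ell D}.$$

**Proof:** *The games.* Choose $\ell$ disjoint pairs of players and divide them into $h$ groups of sizes $m_1,\dots,m_h$. Let $z^{(j)}(x)\in\{-1,0,1\}^{m_j}$ list the differences $x_i-x_{i'}$ over the pairs $(i,i')$ in group $j$. Define

$$u=z^{(1)}\otimes\dots\otimes z^{(s)},\qquad v=z^{(s+1)}\otimes\dots\otimes z^{(h)},\qquad\psi=u\otimes v\in\mathbb R^D,$$

where an empty product equals $1$. Under $\mu_p$ the pair differences are independent, centered, and of variance $2p(1-p)$. Hence

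$$\mathbb E_p[\psi\psi^\top]=(2p(1-p))^h\,\mathrm{Id}_D. \tag{6}$$

Let $G$ be a $D\times(D/D_0)$ matrix of independent standard Gaussians. For a constant $\gamma\ge1$ chosen below, put

$$\nu_G(x)=\kappa\,\psi(x)^\top G\,v(x),\qquad\kappa^2=\frac{D_0}{\gamma\ell D^2}.$$

This game has degree at most $2h-s\le k$.

*The interactions.* A coordinate $\alpha$ of $u$ selects one pair from each of the first $s$ groups. Let $\mathcal S_\alpha$ consist of the $2^s$ sets containing exactly one player from each selected pair. Let $\mathcal S$ be the disjoint union of these families.

Write each factor of $u_\alpha$ as $(x_i-p)-(x_{i'}-p)$ and expand. By (1) and (2),

$$\Lambda_\alpha:=\int_0^1\frac{\mathbb E_p[\nu_Gu_\alpha]}{(p(1-p))^s}\,dp=\sum_{S\in\mathcal S_\alpha}\pm I(S),$$

with fixed signs. In terms of the Frobenius inner product,

$$\Lambda_\alpha=\kappa\langle G,H_\alpha\rangle,\qquad H_\alpha=\int_0^1\frac{\mathbb E_p[\psi\,u_\alpha v^\top]}{(p(1-p))^s}\,dp .$$

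The row vectors $u_\alpha v^\top$, placed side by side, form $\psi^\top$. By (6), the matrices $H_\alpha$ placed side by side therefore form $\lambda\,\mathrm{Id}_D$, where

$$\lambda=2^h\int_0^1(p(1-p))^{h-s}\,dp\ge c.$$

*The remaining variance.* Extend the algorithm arbitrarily to games outside $\mathcal G_k^n$, keeping its budget. Clip its outputs to $[-2^s,2^s]$, which does not increase its error on $\mathcal G_k^n$. Fix its internal randomness. When it evaluates $x$, reveal the entire row $\psi(x)^\top G$. This row determines $\nu_G(x)$.

Let $P_r$ be the orthogonal projection onto the span of the first $r$ queried vectors $\psi(x)$. Conditionally on the first $r$ answers, $P_rG$ is known and $(\mathrm{Id}-P_r)G$ is distributed as $(\mathrm{Id}-P_r)G'$, where $G'$ is an independent copy of $G$.

This follows by induction on $r$. The next query is determined by the earlier answers. It reveals either nothing new or the component of $G$ along one further orthogonal direction. Orthogonal components of a standard Gaussian matrix are independent.

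Let $P$ be the final projection, which has rank at most $D/2$. The conditional variances of the $\Lambda_\alpha$ sum to

$$\kappa^2\sum_\alpha\|(\mathrm{Id}-P)H_\alpha\|_F^2=\kappa^2\lambda^2(D-\operatorname{rank}P)\ge\frac{\kappa^2\lambda^2D}2 .$$

No estimates of the $\Lambda_\alpha$ have smaller expected summed squared error. Apply this to the estimates $\sum_{S\in\mathcal S_\alpha}\pm\hat I(S)$, use Cauchy–Schwarz, and average over the internal randomness. We obtain

$$\mathbb E\sum_{S\in\mathcal S}\big(\hat I(S)-I(S)\big)^2\ge\beta:=\frac{\lambda^2D_0}{2^{s+1}\gamma\ell D}. \tag{7}$$

*Boundedness.* Each $\nu_G(x)$ is a centered Gaussian with variance $\kappa^2\|\psi\|^2\|v\|^2\le1/(\gamma\ell)$. The game depends on $2\ell$ players, so a union bound gives

$$\Pr[\nu_G\notin\mathcal G_k^n]\le2\cdot4^\ell e^{-\gamma\ell/2}.$$

Each $I(S)$ is a centered Gaussian with standard deviation at most $2^s$. The clipped errors thus have fourth moments at most $C$, uniformly in $\gamma\ge1$. By Cauchy–Schwarz and $|\mathcal S|\le(2\ell)^k$, games outside $\mathcal G_k^n$ contribute at most $C\ell^k2^\ell e^{-\gamma\ell/4}$ to the left side of (7).

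On the other hand, $\beta\ge c/(\gamma\ell^{k+1})$. For $\gamma$ large enough in terms of $k$, the contribution above is at most $\beta/2$ for every $\ell\ge1$. Games in $\mathcal G_k^n$ therefore contribute at least $\beta/2$, and the supremum over them is at least $\beta/2$. ∎

**Proof of the lower bound in Theorem 4.2:** Take all $m_j$ equal to $m\le n/(2h)$ and divide the bound of Lemma B.1 by $|\mathcal S|$. Every algorithm with budget at most $m^h/2$ has worst-case mean squared error at least $c_1m^{-h-1}$ on some set, where $c_1$ depends only on $k$. Choose

$$m=\Big\lfloor\min\Big\{\frac n{2h},\ \Big(\frac{c_1}{2\varepsilon^2}\Big)^{1/(h+1)}\Big\}\Big\rfloor .$$

This is at least $1$ when $n\ge2k$ and $\varepsilon_0$ is small. The error exceeds $\varepsilon^2$, so

$$T_{\max}(\varepsilon)>m^h/2=\Omega\big(\min\{n^h,\varepsilon^{-2h/(h+1)}\}\big).\qquad∎$$

**Proof of the lower bound in Theorem 4.3:** Give the first $s$ groups size $m\le n/(2h)$ and the others size $m'\le m$. By Lemma B.1, a budget of at most $m^s(m')^{h-s}/2$ leaves summed squared error at least $c_2/(m(m')^{h-s})$, where $c_2$ depends only on $k$.

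Put $\tau=c_2/(2\varepsilon^2)$, which is at least $1$ for small $\varepsilon_0$. Choose

$$m=\big\lfloor\min\{n/(2h),\tau\}\big\rfloor,\qquad m'=\big\lfloor\min\{m,(\tau/m)^{1/(h-s)}\}\big\rfloor,$$

with $m'=1$ if $h=s$. Then $m(m')^{h-s}\le\tau$, so the error exceeds $\varepsilon^2$. The excluded budget is $\Omega(\min\{m^h,m^{s-1}\tau\})$. This is $\Omega(\tau^s)$ if $\tau\le n/(2h)$, and $\Omega(\min\{n^h,n^{s-1}\tau\})$ otherwise. In both cases it is $\Omega(T^*)$. ∎

## C Proof of Corollary 5.1

**Part 1.** Run the algorithm of Theorem 4.2 with accuracy $\varepsilon/2$. Each estimate is within $\varepsilon$ of its target with probability at least $3/4$. Take coordinatewise medians of $O(\log(n/\delta))$ independent runs and apply a union bound.

**Part 2.** By (1), $\phi_i/2$ is the interaction of the empty set in the game $\Delta_i\nu/2\in\mathcal G_{k-1}^{n-1}$. One value of this game costs two evaluations of $\nu$.

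Conversely, for $f\in\mathcal G_{k-1}^{n-1}$, the game $x_if$ lies in $\mathcal G_k^n$. Its value $\phi_i$ is the interaction of the empty set in $f$, and each of its values costs at most one evaluation of $f$. Now apply Theorem 4.2 with $s=0$ and degree $k-1\ge4$, noting that $\lfloor(k-1)/2\rfloor=h-1$.

**Part 3.** Let $\eta=\varepsilon^3$ and view the evaluations as values of a game in $\mathcal G_k^n$ perturbed by at most $\eta$. The Shapley values of the two games differ by at most $2\eta$. Choose $m=O(\varepsilon^{-2/(h+1)})$ for accuracy $\varepsilon/2$.

If $h=1$, each group sum changes by at most $2\eta$, and so does each median.

If $h\ge2$, each estimate in Search changes by at most $2\eta\le1/(4m)$. Suppose that the unperturbed estimates are accurate. A kept set then has $\hat\sigma(U)\le\frac43\sqrt2\,\sigma(U)\le2\sigma(U)$, and a discarded set has $\sigma(U)\le\frac54\sqrt2/m\le2/m$. Hence Search does not abort, and the tail bound in (4) still holds.

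Given $J$ and the sampled coalitions, each output is a linear combination of evaluations. By the proof of Lemma A.1, its absolute coefficients sum to $O(m^h)$. The perturbation therefore adds an error of $O(\eta m^h)=O(\varepsilon^{1+2/(h+1)})$. In both cases the total root mean squared error is at most $\varepsilon$ when $\varepsilon$ is small.

**Part 4.** Spend half of the budget on the algorithm of Theorem 4.2, which respects its budget on every game. With the other half, repeatedly draw $p$ with density $1/(\pi\sqrt{p(1-p)})$ and then $x\sim\mu_p$. By (1) and (2), for every game with values in $[-1,1]$, the variable

$$\pi\,\nu(x)\,\frac{x_i-p}{\sqrt{p(1-p)}}$$

has mean $\phi_i$ and second moment at most $\pi^2$. A median of means gives an interval of length $O(\sqrt{\log T/T})$ that contains $\phi_i$ with probability at least $1-T^{-2}$.

Move the first estimate to the nearest point of this interval and clip it to $[-2,2]$. If the interval contains $\phi_i$, the new error is bounded both by the original error and by the length of the interval. Otherwise it is at most $4$, which adds at most $16T^{-2}$ to the mean squared error. Both bounds follow. ∎
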